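# On the Optimal Estimation of Gradient and Curvature Constraints from Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the mean square gradient and curvature of a stationary Gaussian random field can be estimated from one realization observed at random locations. Elogne and Hristopulos obtained bias and variance bounds for kernel estimators of these constraints. We construct estimators that converge faster and prove that their rate cannot be improved. The result holds in every dimension, for every order of smoothness, and throughout the range from fixed-domain to increasing-domain sampling. The bounds match up to constants in dimension $d\ge3$ and up to logarithms for $d\le2$. The rate is governed by rare configurations of sampling points: close pairs for $d\ge3$, close pairs or nearly collinear triples for $d=2$, and clusters whose size grows with the smoothness for $d=1$.

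**Keywords:** non-parametric, spectral moments, random design, minimax rate

## I. Introduction

In hydrology, mining and environmental monitoring, the short-range variability of a field is usually inferred from irregularly placed measurements. For Spartan spatial random fields [7], inference consists of matching the variance, the mean square gradient and the mean square curvature with sample values. Its accuracy therefore depends on how well the constraints
$$\theta_1=\mathbb E|\nabla X|^2,\qquad \theta_2=\mathbb E(\nabla^2X)^2$$
can be estimated.

Let $n$ independent locations cover a domain of side $L$ in $\mathbb R^d$, and let $a=Ln^{-1/d}$ be the typical spacing. Elogne and Hristopulos [5] use kernel averages of squared increments, with a bandwidth of order $a$. For sufficiently smooth isotropic fields and $L^d=n^\delta$, $0<\delta<1$, their Theorems 1, 3, 4 and 6 give the root mean square errors
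$$O(L^{-d/2}+a^2+a/L)\quad\text{and}\quad O\big(a^{-2}L^{-d/2}+a^2+(aL)^{-1}\big)\tag{1}$$
for the gradient and the curvature respectively.

Related work falls into three groups.

1. Random sampling is known to remove aliasing [13]. Covariances, spectral densities and integrated spectra have been estimated under such sampling [6, 11, 15]. Kartsioukas, Stoev and Hsing [8] obtain minimax rates for the spectral density from gridded data.
2. Quadratic variations [10] and likelihood methods [2] estimate finitely many parameters of a spectral tail on irregular designs. Here the tail is only bounded from above.
3. Close pairs improve the estimation of a noise variance in regression [1, 3, 12, 14]. Dobriban, Mukherjee, Robins and Wang [3] remove a local polynomial trend from a close-pair contrast, and analyze an optimized contrast through an explicit witness. We use both devices.

To our knowledge, the optimal rate for $\theta_1$ and $\theta_2$ has not been determined before.

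We consider spectral densities dominated by a Matérn density of smoothness $\nu$, and the moments $\theta_m$ of any integer order $1\le m<\nu$. Put $\beta=2(\nu-m)$ and
$$\gamma=\begin{cases}
\lfloor\nu\rfloor+\min\{1,4(\nu-\lfloor\nu\rfloor)\},& d=1,\\
4\nu-2,& d=2,\ 1<\nu\le 5/3,\\
\nu+3,& d=2,\ 5/3<\nu\le2,\\
4\nu-3,& d=2,\ \nu>2,\\
4\nu+d-4,& d\ge3.
\end{cases}\tag{2}$$
Our results are the following.

1. The minimax root mean square error for $\theta_m$ is
$$\mathcal R_n=L^{-d/2}+\big(a\,n^{-1/\gamma}\big)^{\beta},\tag{3}$$
up to constants if $d\ge3$ and up to powers of $\log n$ if $d\le2$ (Theorems 1 and 3).
2. The rate is attained without isotropy and without knowledge or smoothness of the sampling density.
3. The same method estimates the finite-step constraints of [5], including those of non-differentiable fields (Theorem 2).

Section II describes the model and Section III defines the estimators. Upper bounds are proved in Section IV and the lower bound in Section V. Section VI compares the rates with (1).

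## II. The Random Field Model

The field $X$ is real, Gaussian and stationary, with zero mean and covariance $\int e^{ik\cdot x}f(k)\,dk$. For $\nu,M>0$, the class $\mathcal F_\nu$ consists of all even measurable $f$ with
$$0\le f(k)\le \bar f(k):=M(1+|k|^2)^{-\nu-d/2}.$$
For suitable $M$, Spartan models with bounded, band-limited spectrum belong to every $\mathcal F_\nu$. The exponential model belongs to $\mathcal F_{1/2}$.

## III. Constraint Definitions

### A. Stochastic constraints

**Definition 1.** Let $\mu_r(k)=\sum_{i=1}^d4\sin^2(rk_i/2)$. We set
$$\theta_m=\int|k|^{2m}f(k)\,dk,\qquad \phi_m(r)=\int\mu_r(k)^mf(k)\,dk .$$

For isotropic fields, $\phi_1(r)$ and $\phi_2(r)$ are the generalized gradient and curvature constraints of [5] at step $r$. Every constraint has the form $\int\mu f$ with a known multiplier $\mu$.

### B. Sample constraints

For distinct sites $s_1,\dots,s_n$ and a real symmetric matrix $W$, let $\hat W(k,k')=\sum_{i,j}W_{ij}e^{ik\cdot s_i-ik'\cdot s_j}$. Define
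$$J(W)^2=\Big(\int|\hat W(k,k)-\mu(k)|\,\bar f(k)\,dk\Big)^2+2\iint|\hat W(k,k')|^2\bar f(k)\bar f(k')\,dk\,dk'.$$

**Definition 2.** The sample constraint is $\sum W^*_{ij}X(s_i)X(s_j)$, where $W^*$ minimizes $J$. It is denoted by $\bar\theta_m$ if $\mu=|k|^{2m}$ and by $\bar\phi_m(r)$ if $\mu=\mu_r^m$.

The criterion $J^2$ is strictly convex and coercive. Hence $W^*$ is unique and continuous in the sites. It does not depend on $M$. Choosing weights by worst-case bias and variance is a standard principle; see [4].

Given the sites, the quadratic form with matrix $W$ has mean $\int\hat W(k,k)f$ and variance $2\iint|\hat W|^2f(k)f(k')$. The conditional mean square error of the sample constraint is therefore at most $J(W)^2$ for *every* $W$. It suffices to exhibit one good matrix, which may depend on the sampling density and on auxiliary randomness.

## IV. Asymptotic Properties of the Estimators

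### A. Formalism

1. Constants $c,C>0$ do not depend on $n$, $L$ or $f$, and $n$ is assumed large. The symbol $\ell_n$ denotes a constant if $d\ge3$ and a factor $C(\log n)^C$ if $d\le2$. These may change from line to line.
2. We write $[k]=\min(1,|k|)$, $e_k(x)=e^{ik\cdot x}$ and $\hat b(k)=\int b\,e_k$. Divided differences are written $v[\xi_0,\dots,\xi_l]$.
3. A *form* is a symmetric bilinear form $B$ on functions. Its symbol is $\hat B(k,k')=B(e_k,e_{-k'})$, and $B_z$ is its translate by $z$. A matrix $W$ is regarded as a form in the values at the sites.

### B. Conditions

1. The sites are $s_i=LU_i$, where the $U_i\in[0,1]^d$ are independent, identically distributed and independent of $X$.
2. The $U_i$ have a fixed bounded density, which is bounded away from zero on some cube.
3. $1\le L\le n^{1/d}$.

### C. Local quadratic forms

For the rest of this section, the proofs measure lengths in units of $a$. This replaces $\bar f$ by $a^{2\nu}g$, where
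$$g(k)=M(a^2+|k|^2)^{-\nu-d/2}.$$
Let $J_g$ be the criterion with $g$ in place of $\bar f$. To return to the original units, a bound on $J_g$ is multiplied by $a^\beta$ for $\theta_m$ and by $a^{2\nu}$ for $\phi_m$. Fix an integer $q>2\nu+2$. Then
$$\int[tk]^{2q}g(k)\,dk\le Ct^{2\nu}.\tag{4}$$

By thinning, the sample contains a homogeneous Poisson process of constant intensity on a cube of volume $\asymp n$, except on an event of probability at most $e^{-cn}$. On that event we take $W=0$, which contributes negligibly. Let $\Omega'$ be a union of $N\asymp n$ unit lattice cubes that forms a cube inside the Poisson region, at a sufficiently large fixed distance from its boundary. Put
$$\bar B=\frac1N\int_{\Omega'}B_z\,dz,\qquad \|B\|_g=\int|\hat B(k,k)|g+\Big(\iint|\hat B|^2g(k)g(k')\Big)^{1/2}.$$
The symbol of $\bar B$ is $D(k-k')\hat B(k,k')$, where $D(0)=1$ and $\int|D|^2=(2\pi)^d/N$. If $|\hat B(k,k')|\le E(k)E(k')$, Young's inequality gives
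$$J_g(W)\le\int|\hat B(k,k)-\mu(k)|\,g+C\Big(\frac1n\int E^4g^2\Big)^{1/2}+2\|W-\bar B\|_g.\tag{5}$$
We call these the truncation, ergodic and sampling errors.

**Lemma 1.** *Let $\mathsf C$ be a fixed cube, $\kappa\ge1$ an integer and $0<t,w\le1$. With norms taken on $\mathsf C$, put*
$$|v|_*=\min\{\|v\|_\infty,\ t^\kappa\|v\|_{C^\kappa}+w\|v\|_{C^1}\}.$$
*Suppose that $B(p,\cdot)=0$ for all polynomials $p$ of degree less than $q'$. Suppose also that*
$$\int_{[0,1]^d}B_z\,dz=\int_{\mathsf C^{\kappa+1}}F_{\mathbf x}\,d\mathbf x,\qquad |F_{\mathbf x}(v,v')|\le\omega(\mathbf x)|v|_*|v'|_*,$$
*where the form $F_{\mathbf x}$ uses only values at $x_0,\dots,x_\kappa$. Then there is a form $W$ in the values at the Poisson points such that*
$$\big(\mathbb E\|W-\bar B\|_g^2\big)^{1/2}\le Cn^{-1/2}\|\omega\|_2\int\sigma^2g,$$
*where $\sigma(k)=[k]^{q'}\min\{1,\ t^\kappa(1+|k|)^\kappa+w(1+|k|)\}$.*

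**Proof:** Color the points at random with finitely many colors. Each of the $N$ lattice translates of $\mathsf C$ then receives $\kappa+2$ Poisson processes $\mathcal P_0,\dots,\mathcal P_{\kappa+1}$ of constant intensity $\lambda$, and all these processes are independent.

Let $\mathcal A$ be the event that $\mathcal P_{\kappa+1}$ meets each of a fixed family of small balls around a unisolvent set for degree less than $q'$. It has constant positive probability. On $\mathcal A$, interpolation at one point from each ball defines a uniformly bounded projection $P$ onto these polynomials. Put
$$U(v,v')=\frac{\mathbf 1_{\mathcal A}}{\lambda^{\kappa+1}\Pr(\mathcal A)}\sum_{\mathbf x\in\mathcal P_0\times\dots\times\mathcal P_\kappa}F_{\mathbf x}(v-Pv,v'-Pv').$$
Since $B$ annihilates the polynomials, $\mathbb EU=\int_{[0,1]^d}B_z\,dz$.

For each fixed $i$, the norm $\|e_k-Pe_k\|_{C^i}$ is $O(|k|^{q'})$ for $|k|\le1$, by Taylor's formula, and $O(|k|^i)$ for $|k|>1$. Thus $|\hat U(k,k')|\le CZ\sigma(k)\sigma(k')$, where $Z=\sum\omega(\mathbf x)$. Expanding $Z^2$ according to which coordinates coincide, and using Cauchy–Schwarz on $\mathsf C$, gives $\mathbb EZ^2\le C\|\omega\|_2^2$.

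Let $W$ be the average of the $N$ independent translated copies of $U$. Its mean is $\bar B$, and its symbol has variance at most $Cn^{-1}\|\omega\|_2^2\sigma(k)^2\sigma(k')^2$. Integration and Minkowski's inequality finish the proof. ∎

The next lemma handles low frequencies.

**Lemma 2.** *Let $b\in C_c^\infty(\mathbb R^d)$ be real and even, with $\hat b(k)=O(|k|^{2m})$. There is a form $B$ with*
$$\hat B(k,k)=\hat b(k),\qquad |\hat B(k,k')|\le C[k]^m[k']^m,$$
*to which Lemma 1 applies with $\kappa=t=w=1$, $q'=m$ and $\omega\le C$. The constants depend only on the support of $b$ and on bounds for finitely many of its derivatives.*

**Proof:** The moments of $b$ of order less than $2m$ vanish. Hence $b$ is a sum of derivatives of order $2m$ of real test functions. (In each variable in turn, remove the low moments using derivatives of a fixed bump, and integrate.) Thus $\hat b=\sum_{|\alpha|=|\alpha'|=m}k^{\alpha+\alpha'}\hat b_{\alpha\alpha'}$ with real test functions $b_{\alpha\alpha'}$.

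Take a test function $\chi_0$ of integral one and symmetrize
$$\sum_{\alpha,\alpha'}\iint\chi_0(x)\,b_{\alpha\alpha'}(x-x')\,\partial^\alpha v(x)\,\partial^{\alpha'}v'(x')\,dx\,dx'.$$
This form has diagonal symbol $\hat b$ and annihilates polynomials of degree less than $m$. After integration by parts its kernel is bounded and compactly supported, which gives the stated bounds. ∎

High frequencies are measured by $\kappa+1$ points in a tube of length of order $t$ and width of order $w$. Let $1\le\kappa\le\nu+1$ and choose the following functions.

- For $l=0,1$, $\psi_l$ is the $q$-th derivative of a nonzero, nonnegative function in $C_c^\infty(2l,2l+1)$.
- For $2\le l\le\kappa$, $\psi_l\in C_c^\infty(2l,2l+1)$ has moments $0,0,1$ of orders $0,1,2$.
- $\chi\in C_c^\infty(\mathbb R^{d-1})$ is radial, with $\hat\chi=1+O(|k|^{2q})$. It is omitted if $d=1$.

For a unit vector $u$ and $l=0,1$, define
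$$M_lv=\int_{\mathbb R}\int_{u^\perp}\psi_l(\xi)\chi(y)\,v(t\xi u+wy)\,dy\,d\xi,\qquad B^{t,w}(v,v)=\int_{S^{d-1}}M_0v\,M_1v\,du.$$
With $\Psi=\operatorname{Re}(\hat\psi_0\overline{\hat\psi_1})$, and $k_\perp$ the projection of $k$ on $u^\perp$,
$$\hat B^{t,w}(k,k)=\int\Psi(tk\cdot u)\,\hat\chi(wk_\perp)^2\,du,\qquad|\hat B^{t,w}(k,k')|\le C[tk]^q[tk']^q.\tag{6}$$

**Lemma 3.** *For $0<w\le t\le1$, Lemma 1 applies to $B^{t,w}$ with $q'=q$ and*
$$\|\omega\|_2^2\le Ct^{-d}(tw^{d-1})^{1-\kappa}.$$

**Proof:** Both $M_0$ and $M_1$ annihilate polynomials of degree less than $q$. Put $x_l=t\xi_lu+wy_l$ and
$$\pi=\prod_{l\ge2}(\xi_0-\xi_l)(\xi_1-\xi_l),\qquad c_l=\frac{(\xi_0-\xi_1)\,\pi}{\prod_{i\ne l}(\xi_l-\xi_i)},\qquad Av=\sum_{l=0}^\kappa c_lv(x_l).$$
The $c_l$ are bounded on the supports of the $\psi_i$. They are polynomials of degree less than $\kappa$ in each of $\xi_0$ and $\xi_1$, and $c_0c_1=-\pi$. We claim that
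$$M_0v\,M_1v=-\frac12\int(Av)^2\prod_{l=0}^\kappa\psi_l(\xi_l)\chi(y_l)\,d\xi\,dy.\tag{7}$$
Every term of $(Av)^2$ other than $2c_0c_1v(x_0)v(x_1)$ is a polynomial of degree less than $q$ in $\xi_0$ or in $\xi_1$, so it integrates to zero. In the remaining term, $\int\psi_l(\xi_l)(\xi_0-\xi_l)(\xi_1-\xi_l)\,d\xi_l=1$ for $l\ge2$. This proves (7).

Moving the $x_l$ onto the axis changes $Av$ by $O(w\|v\|_{C^1})$. On the axis, $Av$ is a bounded multiple of a divided difference of order $\kappa$ of $\xi\mapsto v(t\xi u)$. Hence $|Av|\le C|v|_*$.

Translate (7) by $z$, change variables to $\mathbf x$, and integrate over $(z,u)$. This gives $F_{\mathbf x}$ with $\|\omega\|_1\le C$. For fixed $(z,u)$ the weight is $O((tw^{d-1})^{-\kappa-1})$. For fixed $\mathbf x$, the direction $u$ lies within an angle $O(w/t)$ of $x_1-x_0$, and then $z$ lies in a set of volume $O(tw^{d-1})$. Therefore $\|\omega\|_\infty\le Ct^{-d}(tw^{d-1})^{1-\kappa}$, and $\|\omega\|_2^2\le\|\omega\|_1\|\omega\|_\infty$. ∎

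### D. Gradient and curvature estimation

**Theorem 1** (Differentiable case). *Under Conditions 1–3, for every integer $1\le m<\nu$,*
$$\sup_{f\in\mathcal F_\nu}\big(\mathbb E(\bar\theta_m-\theta_m)^2\big)^{1/2}\le\ell_n\mathcal R_n.$$

**Proof:**

*Choice of clusters.* If $d=1$, take $\kappa=\lfloor\nu\rfloor$ when $\nu-\lfloor\nu\rfloor\le1/4$ and $\kappa=\lfloor\nu\rfloor+1$ otherwise. Take $\kappa=2$ if $d=2$ and $\nu>5/3$. In all other cases take $\kappa=1$. With $\nu'=\min(\kappa,\nu)$, formula (2) becomes
$$\gamma=d+(\kappa-1)\{1+(d-1)\nu'\}+4(\nu-\nu').\tag{8}$$
Put $\epsilon=n^{-1/\gamma}$ and $w(t)=\min(t^{\nu'},\epsilon)$.

*Decomposition of the multiplier.* We have $\Psi(s)=s^{2q}\hat\zeta(s)$, where $\zeta\ge0$ is smooth, even, nonzero and supported in $1\le|x|\le3$. Away from the origin, the Fourier transform of $|s|^{2q-2m-1}$ is a nonzero multiple of $|x|^{2m-2q}$. Hence $\int_0^\infty\Psi(s)s^{-2m-1}ds\ne0$. By homogeneity we obtain the Calderón-type formula
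$$|k|^{2m}=c_*\int_0^\infty t^{-2m}\int_{S^{d-1}}\Psi(tk\cdot u)\,du\,\frac{dt}t$$
for a real constant $c_*$.

The inner integral at $t=1$ is the Fourier transform of a multiple of $\zeta^{(2q)}(|x|)|x|^{1-d}$. Consequently the part $t\ge1$ is the Fourier transform of a multiple of
$$|x|^{-2m-d}\int_0^{|x|}s^{2m}\zeta^{(2q)}(s)\,ds.$$
This function is smooth and vanishes outside $1\le|x|\le3$, and its transform is $O(|k|^{2m})$. Let $B^{\rm low}$ be the corresponding form from Lemma 2, and set
$$B=B^{\rm low}+c_*\int_\epsilon^1t^{-2m}B^{t,w(t)}\,\frac{dt}t.$$
Let $W$ be the same combination of the forms supplied by Lemma 1. We bound the three terms of (5).

*Truncation error.* By (4), the omitted scales $t<\epsilon$ contribute at most $C\int_0^\epsilon t^{\beta-1}dt\le C\epsilon^\beta$. Since $|1-\hat\chi(wk_\perp)^2|\le C[\epsilon k]^{2q}$, the transverse smoothing in (6) contributes at most $C\epsilon^{-2m}\epsilon^{2\nu}=C\epsilon^\beta$.

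*Ergodic error.* By (6) and Cauchy–Schwarz in $t$, we may take $E(k)=C|k|^m$. Since $\int|k|^{4m}g^2=Ca^{-2\beta-d}$ and $na^d=L^d$, this error is $O(a^{-\beta}L^{-d/2})$.

*Sampling error.* The form $B^{\rm low}$ contributes $Cn^{-1/2}\int[k]^{2m}g\le Cn^{-1/2}a^{-\beta}$, which is no larger than the ergodic bound.

For $B^{t,w(t)}$, the inequalities $\nu>1$ and $w\le t^{\nu'}$ give $\int\sigma^2g\le Ct^{2\nu'}$. There is an extra factor $\log n$ if $\kappa=\nu$, which occurs only for $d\le2$. By Lemma 3, (8) and Minkowski's inequality, these forms contribute at most
$$\ell_nn^{-1/2}\int_\epsilon^1t^{\beta-\gamma/2}\max(1,t^{\nu'}/\epsilon)^{(d-1)(\kappa-1)/2}\,\frac{dt}t.\tag{9}$$
If $d=1$, this is at most $\ell_n(\epsilon^\beta+n^{-1/2})$.

If $d\ge2$, then $\gamma-2\beta\ge1$. The maximum in (9) matters only for $d=\kappa=2$. In that case $\nu'>1$, and $t^{2\beta-\gamma}t^{\nu'}/\epsilon\le t^{\nu'-1}\epsilon^{2\beta-\gamma}$ for $t\ge\epsilon$. Thus (9) is at most $\ell_nn^{-1/2}\epsilon^{\beta-\gamma/2}=\ell_n\epsilon^\beta$.

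Multiplying the three bounds by $a^\beta$ proves the theorem. ∎

**Theorem 2** (Finite steps, any smoothness). *Assume Conditions 1–3. Let $\nu>0$, $m\in\{1,2\}$ and $0<r\le C_0a$, where $r$ is nonrandom and $C_0$ is fixed. Then*
$$\sup_{f\in\mathcal F_\nu}\big(\mathbb E(\bar\phi_m(r)-\phi_m(r))^2\big)^{1/2}\le C\big\{a^{2m}L^{-d/2}+a^{2\nu}n^{-2\nu/(4\nu+d)}\big\}.$$

**Proof:** In units of $a$, the multiplier is a finite sum $\mu=\sum_\Lambda|\hat\Lambda|^2\le C[k]^{2m}$. Here the $\Lambda$ are finite differences, viewed as signed measures of bounded mass and support. Take a radial test function $\Phi$ with $\hat\Phi=1+O(|k|^{2q})$, and write
$$\mu=\mu(2\hat\Phi-\hat\Phi^2)+\mu(1-\hat\Phi)^2.$$
Lemma 2 applies to the first term, uniformly in $r$.

For the second term, let $0<\epsilon\le1$ and define $h_\Lambda$ by $\hat h_\Lambda(k)=\hat\Lambda(k)(1-\hat\Phi(k))\hat\Phi(\epsilon k)$. Use the form $\sum_\Lambda\int h_\Lambda v\int h_\Lambda v'$. Since $\|h_\Lambda\|_1\le C$ and $\|h_\Lambda\|_\infty\le C\epsilon^{-d}$, Lemma 1 applies with $\kappa=t=w=1$, $q'=q$ and $\|\omega\|_2^2\le C\epsilon^{-d}$.

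By (4) and (5), with $E=C[k]^m$, the root mean square of $J_g(W)$ is at most a constant times
$$\epsilon^{2\nu}+(n\epsilon^d)^{-1/2}+n^{-1/2}\Big\{\int[k]^{2m}g+\Big(\int[k]^{4m}g^2\Big)^{1/2}\Big\}.$$
The expression in braces is $O(a^{2m-2\nu-d/2}+\log n)$. Take $\epsilon=n^{-1/(4\nu+d)}$ and multiply by $a^{2\nu}$. ∎

## V. Optimality of the Convergence Rate

We return to the original units. The task is to show that no other arrangement of points, at any combination of scales, is more informative than the clusters used above.

Let $H=H^{\nu+d/2}(\mathbb R^d)$, normed as the reproducing kernel space of $\bar f$, and let $\Sigma$ be the covariance matrix of the sample under $\bar f$. We use three standard facts.

- **(H1)** $v^T\Sigma^{-1}v=\min\{\|u\|_H^2:u(s_i)=v_i\text{ for all }i\}$.
- **(H2)** $\|u(\cdot/\rho)\|_H\le\rho^{-\nu}\|u\|_H$ for $0<\rho\le1$.
- **(H3)** If no point lies in the supports of more than $K$ of the $u_i$, then $\|\sum u_i\|_H^2\le CK\sum\|u_i\|_H^2$.

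The last follows by applying Cauchy–Schwarz pointwise in the Sobolev–Slobodeckij norm.

### A. Interpolation on clusters

The proof of the next lemma uses the elementary factors of the Schur algorithm and Lloyd's averaging of a resolvent over Cauchy variables [9].

**Lemma 4.** *Let $\xi_0,\dots,\xi_\kappa$ be distinct points of a fixed interval, let $y_1,\dots,y_\kappa\in\mathbb R$, and put $\Pi(\xi)=\prod_{l\ge1}(\xi-\xi_l)$. Let $V$ be the space of pairs $(p_0,p_1)$ of polynomials of degree at most $\kappa$ satisfying $p_0(\xi_l)+y_lp_1(\xi_l)=0$ for $l\ge1$. Give $V$ the Euclidean norm of the coefficients. Let $P(y)$ be the maximum of $(p_0(\xi_0)+yp_1(\xi_0))^2$ over its unit ball. Then*
$$\int_{\mathbb R}P(y)^{-1}dy\le C/|\Pi(\xi_0)|.\tag{10}$$
*If also $\xi_1=y_1=0$ and $|\xi_l|\le R_l$ for $l\ge2$, then*
$$\int_{|y_l|\le R_l}\int_{\mathbb R}\frac{dy\,dy_2\cdots dy_\kappa}{P(y)^2}\le\frac C{|\xi_0|^3}\prod_{l\ge2}\frac{R_l}{|\xi_l-\xi_0|^2}\cdot\max\Big\{1,\max_{l\ge2}\frac1{|\xi_l-\xi_0|}\Big\}.\tag{11}$$

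**Proof:** Write $P(y)=(1,y)\Gamma(1,y)^T$, where $\Gamma$ is the Gram matrix of the functionals $p_0(\xi_0)$ and $p_1(\xi_0)$ on $V$.

*The determinant.* Put $\Theta_0=I$ and $\Theta_l(\xi)=\Theta_{l-1}(\xi)\,O_l\operatorname{diag}(\xi-\xi_l,1)$. The rotation $O_l$ is chosen so that the second entry of $(1,y_l)\Theta_{l-1}(\xi_l)O_l$ is zero. The columns of $\Theta_\kappa$ belong to $V$ and have bounded norm, and $\det\Theta_\kappa=\Pi$. Therefore $\Gamma\succeq c\,\Theta_\kappa(\xi_0)\Theta_\kappa(\xi_0)^T$, and $\det\Gamma\ge c\,\Pi(\xi_0)^2$. Direct integration gives
$$\int P^{-1}=\frac{\pi}{\sqrt{\det\Gamma}},\qquad\int P^{-2}=\frac{\pi\,\Gamma_{22}}{2(\det\Gamma)^{3/2}}.\tag{12}$$
This proves (10).

*The entry $\Gamma_{22}$.* Put $v_l=(1,\xi_l,\dots,\xi_l^\kappa)^T$ and $T=\sum_{l\ge1}y_lv_lv_l^T/\Pi'(\xi_l)$. Identify polynomials with their coefficient vectors. For $(p_0,p_1)$ in the unit ball of $V$, the entries of $Tp_1$ are $-(\xi^ip_0)[\xi_1,\dots,\xi_\kappa]$, which are bounded. Thus $p_1^T(I+T^2)p_1\le C$, and
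$$\Gamma_{22}\le Cv_0^T(I+T^2)^{-1}v_0.$$

*Averaging.* The uniform density on $[-R_l,R_l]$ is at most a constant times the Cauchy density of scale $R_l$. Under the Cauchy laws,
$$T=\sum_{l\ge2}z_lS_l,\qquad S_l=R_lv_lv_l^T/|\Pi'(\xi_l)|\succeq0,$$
with independent standard Cauchy variables $z_l$. The matrix $(I-iT)^{-1}$ is holomorphic and has norm at most one when all $\operatorname{Im}z_l\ge0$. By Poisson's formula its mean is its value at $z_l=i$. Taking real parts,
$$\mathbb E(I+T^2)^{-1}=(I+S)^{-1},\qquad S=\sum_{l\ge2}S_l.$$

For any polynomial $p$ of degree at most $\kappa$, the divided difference $(p^2)[\xi_0,\xi_2,\dots,\xi_\kappa]$ is $O(|p|^2)$. Solving for its $\xi_0$ term gives
$$p(\xi_0)^2\le\prod_{l\ge2}|\xi_l-\xi_0|\,\Big\{C|p|^2+\sum_{l\ge2}\frac{|\xi_l|\,p(\xi_l)^2}{|\xi_l-\xi_0|\,|\Pi'(\xi_l)|}\Big\}.$$
Now $v_0^T(I+S)^{-1}v_0=\sup_pp(\xi_0)^2/(|p|^2+p^TSp)$. It is therefore at most $C\prod_{l\ge2}|\xi_l-\xi_0|$ times the maximum in (11). Substitution in (12) proves (11). ∎

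Consider distinct points $x_0,\dots,x_\kappa\in\mathbb R^d$ forming a set of diameter at most 50. For $i=0,1$, let $Q_i$ be the infimum of $\|u\|_H^2$ over test functions supported in the unit ball around $x_i$ with $u(x_l)=\delta_{il}$.

**Lemma 5.** *Let $d\ge2$, $\nu>1$ and $0<r\le1$, and fix $\kappa\ge1$. Integrate, modulo translations, over these configurations, subject to $r/2<|x_0-x_1|\le r$ and to all distances being at least $n^{-2}$. Then*
$$\int Q_0Q_1\le\ell_n\,r^{\gamma-4\nu}.$$

**Proof:** Partition the configurations into cells by requiring, for $l\ge2$,
$$t_l/2<|x_l-x_0|\le t_l,\qquad R_l/2<|x_l-x_1|\le R_l,$$
with dyadic $t_l,R_l$. Put $m_l=\min(t_l,R_l)$. On a nonempty cell,
$$\max(t_l,R_l)\asymp\max(t_l,r)\asymp\max(m_l,r).\tag{13}$$
In particular, the $m_l$ determine the cell up to boundedly many choices. We prove that
$$\int_{\rm cell}Q_0^2\le Cr^{\gamma-4\nu}\prod_{l\ge2}(R_l/t_l)^2\times\begin{cases}1,&d=2,\\ \prod_{l\ge2}m_l,&d\ge3.\end{cases}\tag{14}$$
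The same bound then holds for $Q_1$ with $t_l$ and $R_l$ exchanged, and the ratios cancel under Cauchy–Schwarz. For $d\ge3$ the sum over cells converges. For $d=2$ there are $O((\log n)^{\kappa-1})$ cells. So (14) implies the lemma.

Put $x_1=0$. There is a finite set of directions such that, for every configuration, the coordinate $\xi$ along one of them satisfies $|\xi_l-\xi_0|\ge c|x_l-x_0|$ for all $l\ge1$. Indeed, the bad directions form $\kappa$ thin bands on the sphere, so a fine net suffices. We treat each direction separately. If $y$ is any coordinate orthogonal to $\xi$, multiplying $p_0(\xi)+yp_1(\xi)$ by a fixed cutoff shows that $Q_0\le C/P(y_0)$.

*The case $d\ge3$.* Apply this bound in two orthogonal coordinates $y$ and $y'$. By (10),
$$\iint Q_0^2\,dy_0\,dy_0'\le Cr^{-2}\prod_{l\ge2}t_l^{-2}.$$
The other coordinates of $x_0$ contribute a volume $O(r^{d-2})$. Given $\xi_0$, each $x_l$ contributes $O(m_lR_l^{d-1})=O(m_lR_l^2)$. Since $\gamma-4\nu=d-4$, this is (14).

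*The case $d=2$, $\nu\ge2$.* Integrating (11) over $\xi_0$ and the $\xi_l$ gives the bound
$$Cr^{-2}\prod_{l\ge2}\Big(\frac{R_l}{t_l}\Big)^2\frac{m_l}{R_l}\cdot\max\{1,\max_lt_l^{-1}\}.$$
We have $m_l/R_l\le1$, and $m_l/(R_lt_l)\le C/r$ by (13). Since $\gamma-4\nu=-3$, (14) follows.

*The case $d=2$, $1<\nu<2$.* Put $t_1=r$. Let $t_{(1)}\le t_{(2)}\le t_{(3)}$ be the three smallest of $t_1,\dots,t_\kappa$, with missing values set to 100. Let $x',x''$ be the points corresponding to the first two, and let $\vartheta$ be the angle at $x'$ between $x_0$ and $x''$.

One admissible function is an affine function vanishing at $x'$, cut off at radius $t_{(2)}/200$. Another is an affine function vanishing at $x'$ and $x''$, cut off at radius $t_{(3)}/200$. By (H2),
$$Q_0^{1/2}\le Ct_{(1)}^{-1}\min\{t_{(2)}^{1-\nu},\ t_{(3)}^{1-\nu}/\sin\vartheta\}.$$
For $\kappa=1$ only the first function is needed.

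Enlarge the cell by letting $x_0$ range over the whole disc $|x_0-x'|\le t_{(1)}$, with the other points fixed. On the enlarged set $|x_0|\le3r$, $|x_l-x_0|\le3t_l$ and $|x_l|\le R_l$. By (13), its volume is at most
$$Cr^2\prod_{l\ge2}m_l^2\asymp\prod_{l\ge2}\Big(\frac{R_l}{t_l}\Big)^2\cdot\prod_{l\ge1}\frac{t_l^4}{\max(t_l,r)^2}.$$
Since $\int_0^\pi\min(A,B/\sin\vartheta)^4d\vartheta\le CA^3B$, the bound for $Q_0^2$ has disc average at most $Ct_{(1)}^{-4}t_{(2)}^{3-3\nu}t_{(3)}^{1-\nu}$. Multiplying it by the last product gives at most $Cr^{-2}\max(1,r^{5-3\nu})=Cr^{\gamma-4\nu}$. This proves (14). ∎

### B. The lower bound

**Theorem 3.** *Under Conditions 1–3, for every integer $1\le m<\nu$ and every estimator $\tilde\theta$,*
$$\sup_{f\in\mathcal F_\nu}\big(\mathbb E(\tilde\theta-\theta_m)^2\big)^{1/2}\ge\mathcal R_n/\ell_n.$$
*This remains true if the field is known to be isotropic and the sampling density is known.*

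**Proof:**

*Two hypotheses.* For $d\ge2$, let $G$ be a radial test function supported in the unit ball and equal to $|x|^{2m}$ near zero. For $d=1$, let $G=b*b$, with $b\in C_c^\infty(-1/2,1/2)$ real, even and nonzero. In both cases $(\nabla^2)^mG(0)\ne0$. For $0<\eta,h\le1$, set
$$f_0=\bar f/2,\qquad f_1=f_0+c\,\eta h^{2\nu+d}\hat G(hk).$$
Since $\hat G$ decreases rapidly, a small fixed $c$ ensures $|f_1-f_0|\le f_0/2$. Both densities belong to $\mathcal F_\nu$, and their values of $\theta_m$ differ by a constant times $\eta h^\beta$.

The covariance matrices differ by $\Delta_{ij}=c'\eta h^{2\nu}G((s_i-s_j)/h)$. The relative eigenvalues of this perturbation lie in $[-1/2,1/2]$. The conditional Kullback–Leibler divergence is thus at most $C\mathcal I$, where
$$\mathcal I=\operatorname{tr}\big[(\Sigma^{-1}\Delta)^2\big].$$
If $\mathcal I\le1$ with probability at least $1/2$, Le Cam's two-point inequality [16, Ch. 2], applied given the sites, bounds the root mean square risk below by $c\eta h^\beta$. Note that $\mathcal I$ cannot decrease when $\Sigma^{-1}$ is replaced by a larger positive semidefinite matrix.

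*The term $L^{-d/2}$.* Take $h=1$. By (H1) for the product kernel, $\mathcal I$ is the least squared norm in $H\otimes H$ of a function with values $\Delta_{ij}$ at $(s_i,s_j)$. One such function is $c'\eta\chi_1(x/L)G(x-x')$, where $\chi_1$ is a test function equal to one on $[0,1]^d$. Its derivatives are $O(\eta)$ and its support has volume $O(L^d)$. Hence $\mathcal I\le C\eta^2L^d$, and we take $\eta=cL^{-d/2}$.

*Localization.* Now take $h=an^{-1/\gamma}$ and fix an integer $K>\gamma$. Let $\rho_i$ be the smaller of $a$ and the distance from $s_i$ to its $K$-th nearest neighbor. Then $|\rho_i-\rho_j|\le|s_i-s_j|$.

The open balls $\mathsf B_i$ with centers $s_i$ and radii $\rho_i/2$ overlap at most $K$-fold. Indeed, if $\mathsf B_i$ is the largest ball through a given point, the centers of the others through that point are at distance less than $\rho_i$ from $s_i$.

Let $\mathcal E$ be the event that all $\rho_i\ge8Kh$ and all distances between sites are at least $an^{-2}$. A union bound gives $\Pr(\mathcal E^c)\le Cn^{1-dK/\gamma}+Cn^{1-2d}\to0$. We show that
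$$\mathbb E[\mathcal I\,\mathbf 1_{\mathcal E}]\le\ell_n\eta^2\,n(h/a)^\gamma=\ell_n\eta^2.\tag{15}$$
Markov's inequality with $\eta=c\ell_n^{-1/2}$ then gives the second term of (3).

*Proof of (15) for $d\ge2$.* Let $N_i$ be the infimum of $\|u\|_H^2$ over test functions supported in $\mathsf B_i$ with $u(s_j)=\delta_{ij}$. By (H1) and (H3), $\Sigma^{-1}\preceq C\operatorname{diag}(N_i)$. Since $|G(x)|\le C|x|^2$,
$$\mathcal I\le C\eta^2h^{4\nu}\sum_{0<|s_i-s_j|\le h}(|s_i-s_j|/h)^4N_iN_j.$$

Work on $\mathcal E$ and fix a pair in this sum. Then $\rho_i/2\le\rho_j\le2\rho_i$. Choose $\rho\in\{a,a/2,a/4,\dots\}$ with $\rho\le\rho_i<2\rho$. Collect the sites within distance $\rho_i$ of $s_i$ or within distance $\rho_j$ of $s_j$, listing $s_i,s_j$ first. Almost surely there are $\kappa+1$ of them, where $\kappa\le2K$, and $\kappa\ge K$ if $\rho<a$.

Dividing lengths by $\rho/4$ gives a configuration of the kind in Lemma 5. By (H2), $N_iN_j\le C\rho^{-4\nu}Q_0Q_1$. Sum over all ordered tuples of sites, whose individual densities are at most $CL^{-d}$. With $r$ running over dyadic values, Lemma 5 yields
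$$\mathbb E[\mathcal I\mathbf 1_{\mathcal E}]\le\ell_n\eta^2n\sum_{\rho,\kappa}\Big(\frac\rho a\Big)^{d\kappa}\Big(\frac h\rho\Big)^{4\nu}\sum_{r\le8h/\rho}\Big(\frac{r\rho}h\Big)^4r^{\gamma-4\nu}.$$
Because $\gamma-4\nu\ge-3$, the inner sum is $O((h/\rho)^{\gamma-4\nu})$. What remains is $(h/a)^\gamma\sum_{\rho,\kappa}(\rho/a)^{d\kappa-\gamma}$. This sum is bounded because $K>\gamma$.

*Proof of (15) for $d=1$.* Join two sites when their distance is less than $h$. On $\mathcal E$ each connected component $\mathsf I$ has at most $K$ sites. The matrix $\Delta$ is block diagonal over components, and
$$\Delta_{ij}=c'\eta h^{-1}\int b_z(s_i)b_z(s_j)\,dz,\qquad b_z(x)=h^\nu b((x-z)/h).$$

Let $N_{\mathsf I}(v)$ be the infimum of $\|u\|_H^2$ over test functions supported in $\bigcup_{i\in\mathsf I}\mathsf B_i$ that equal $v$ on $\mathsf I$ and vanish at the other sites. This is a quadratic form, and $\Sigma^{-1}\preceq C\bigoplus N_{\mathsf I}$ by (H1) and (H3). Since $\Delta\succeq0$,
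$$\mathcal I\le C\sum_{\mathsf I}(\operatorname{tr}N_{\mathsf I}\Delta_{\mathsf I})^2\le C\eta^2\sum_{\mathsf I}\sum_{i\in\mathsf I}\ \sup_{|z-s_i|<h/2}N_{\mathsf I}(b_z)^2.\tag{16}$$

Put $p=\lfloor\nu\rfloor$ and $\alpha=\nu-p$. Let $\tau_l$ be the distance from $s_i$ to its $l$-th nearest neighbor, truncated to $[h,a]$. Then $\tau_{p+1}\le\rho_i$. For $|z-s_i|<h/2$ we claim that
$$N_{\mathsf I}(b_z)^{1/2}\le\frac{Ch^\nu}{\tau_1\cdots\tau_p\,\tau_{p+1}^{\alpha}}.\tag{17}$$
If $\tau_{p+1}\le4h$, take $u=b_z$ and use (H2).

Otherwise, interpolate $b_z$ by a polynomial at the sites whose distance from $s_i$ is less than $\tau_{p+1}$, ordered by that distance. There are at most $p+1$ of them. Multiply by a cutoff equal to one within $\tau_{p+1}/4$ of $s_i$ and supported within $\tau_{p+1}/2$. The product agrees with $b_z$ at every site.

The Newton coefficient of order $l$ is $O(h^\nu/(\tau_1\cdots\tau_l))$. To see this, call a node outer if it is farther than $2h$ from $s_i$. Since $b_z$ vanishes at the outer nodes, the coefficient is the divided difference of $b_z(x)/\prod_{\rm outer}(x-s_j)$ at the remaining nodes. It is bounded by the corresponding derivative of that function.

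By (H2), the $l$-th term has norm at most $Ch^\nu\tau_{p+1}^{l-\nu}/(\tau_1\cdots\tau_l)$. This bound is largest for $l=p$, which proves (17).

Summing over the possible distinct neighbors gives, for exponents $\lambda_l\ge0$,
$$\mathbb E\prod_l\tau_l^{-\lambda_l}\le\prod_l\Big(a^{-\lambda_l}+\frac Ca\int_0^a\max(t,h)^{-\lambda_l}dt\Big).$$
Hence the fourth power of the right side of (17) has mean at most
$$C(h/a)^{4\nu-3p}\max\{1,(h/a)^{1-4\alpha}\}\log n=C(h/a)^\gamma\log n.$$
Together with (16), this proves (15). ∎

**Remark 1.** Suppose instead that all sites are at least $ca$ apart, as on a lattice. Taking $h=ca$ and a function $G$ equal to $|x|^{2m}$ near zero gives $\Delta=0$. No estimator then has worst-case error of smaller order than $a^\beta$. Independent sampling improves the resolution from $a$ to $an^{-1/\gamma}$.

## VI. Calculation of Convergence Exponents

If $L^d=n^\delta$, the minimax error is of order $n^{-e}$, up to the factor $\ell_n$, where
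$$e=\min\Big\{\frac\delta2,\ \beta\Big(\frac{1-\delta}d+\frac1\gamma\Big)\Big\}.$$
Table I compares this exponent with the one implied by (1).

| | $\delta=0.5$ | $\delta=0.8$ | $\delta=0.95$ | $\delta=1$ |
|---|---|---|---|---|
| Gradient, bound (1) | 0.25 | 0.20 | 0.05 | none |
| Gradient, optimal | 0.25 | 0.40 | 0.475 | 6/13 |
| Curvature, bound (1) | none | 0.20 | 0.05 | none |
| Curvature, optimal | 0.25 | 0.40 | 0.408 | 4/13 |

*Table I. Convergence exponents for $d=2$ and $\nu=4$. "None" means that (1) does not establish consistency.*

The curvature is now estimated consistently whenever $L\to\infty$. In the plane, (1) requires $2/3<\delta<1$.

For the exponential model, $\phi_m(a)\asymp a$, and Theorem 2 gives the relative error $O(a^{2m-1}L^{-d/2}+n^{-1/(d+2)})$. The estimators of [5] have a non-vanishing relative bias in this case unless their step is redefined.

Our results assume Gaussianity, whereas [5] allows some non-Gaussian fields. The estimator uses $\nu$, and solving its convex program costs more than computing a kernel average. We have not determined the exact logarithmic factors for $d\le2$, and we do not claim that Theorem 2 is optimal.

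## References

1. Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
2. Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
3. Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
4. Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.
5. Elogne, S. and Hristopulos, D. T. (2006). On the inference of spatial continuity using Spartan random field models. arXiv:math/0603430.
6. Hall, P. and Patil, P. (1994). Properties of nonparametric estimators of autocovariance for stationary random fields. *Probab. Theory Relat. Fields* **99**, 399–424.
7. Hristopulos, D. T. (2003). Spartan Gibbs random field models for geostatistical applications. *SIAM J. Sci. Comput.* **24**, 2125–2162.
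8. Kartsioukas, R., Stoev, S. and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.
9. Lloyd, P. (1969). Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. *J. Phys. C* **2**, 1717–1725.
10. Loh, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *Ann. Statist.* **43**, 2766–2794.
11. Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. *IEEE Trans. Inform. Theory* **24**, 173–183.
12. Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.
13. Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8**, 225–248.
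14. Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.
15. Subba Rao, S. (2018). Statistical inference for spatial statistics defined in the Fourier domain. *Ann. Statist.* **46**, 469–499.
16. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
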